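# Sharp variance bounds for the sandwich formula under a continuous approximation to the $L_0$ penalty

Claude

*Autonomous unpublished manuscript*

**Abstract** Standard errors of penalized least squares estimators are commonly computed from a sandwich formula. In simulations for the exponential (EXP) penalty they almost always fall short of the true values. We ask whether this is a finite-sample law under normal errors. For a single coefficient it is not. The formula can overstate the variance by a factor of order $\sqrt V$, where $V$ is the variance inflation factor, and this is the worst order for fixed concavity of the penalty. For an unpenalized coefficient the worst factor is exactly $(1+\sqrt V)/2$. For the total variance of the fitted values it is a law, provided that two or more responses share the selected variables. The formula then never overstates on average, for any design, signal and concave penalty. This follows from a reverse Poincaré inequality for convex functions, which also gives sharp exponential bounds and covers data-driven tuning.

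**Keywords** Penalized least squares · EXP penalty · Sandwich formula · Variance inflation factor · Reverse Poincaré inequality

## 1 Introduction

Penalized least squares (PLS) selects variables and estimates their coefficients in one step. Its standard errors are usually obtained by replacing the penalty with a local quadratic approximation and treating the result as a ridge regression (Tibshirani 1996; Fan and Li 2001). Fan and Peng (2004) proved that this sandwich formula is consistent in the oracle regime. Outside that regime it ignores the variability of the selection, and it is generally regarded as optimistic.

Wang, Fan and Zhu (2018) used the formula for their EXP penalty, a continuous approximation to the $L_0$ penalty. In their Table 2 the estimated standard error is below the simulated one in 28 of 30 comparisons. The two exceptions belong to EXP and MCP. This suggests a question. Must the formula be too small on average, and if not, by how much can it be too large?

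Earlier work gives only partial information. Pötscher and Leeb (2009) derived finite-sample distributions of PLS estimators under orthogonal designs. Hong et al. (2018) showed that an overfitted selected model tends to underestimate the error variance, which is a separate source of optimism. Closest to our question is the work on degrees of freedom by Tibshirani (2015), Mikkelsen and Hansen (2018) and Tibshirani and Rosset (2019). It shows that the degrees of freedom of subset selection are at least the expected model size $E\hat p_0$. By the Cauchy–Schwarz inequality, the total variance of the fit is then at least $\sigma^2(E\hat p_0)^2/\operatorname{rank}(\mathbf X)$. In sparse problems this is far below the value $\sigma^2E\hat p_0$ given by the formula.

In this paper we compare the formula with the true variance directly. For individual coefficients and contrasts we prove upper bounds and construct EXP problems that show their sharpness. For the total variance with several responses we prove the comparison with constant one. No sparsity or minimum signal condition is used.

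Section 2 recalls the estimator and the formula. Section 3 treats individual standard errors, Sect. 4 the total variance, and Sect. 5 data-driven tuning. All proofs are in the Appendix.

## 2 Standard errors with the EXP penalty

### 2.1 The model and the estimator

Consider the linear model
$$\mathbf y=\mathbf X\beta^*+\varepsilon, \tag{1}$$
where the fixed $n\times p$ matrix $\mathbf X$ has columns $\mathbf x_1,\dots,\mathbf x_p$. The PLS estimator $\hat\beta$ minimizes
$$Q(\beta)=\frac1{2n}\|\mathbf y-\mathbf X\beta\|^2+\sum_j p_\lambda(|\beta_j|). \tag{2}$$
Some variables, such as a treatment indicator, may be left unpenalized and omitted from the sum. The EXP penalty is
$$p_{\lambda,a}(t)=\lambda(1-e^{-t/a}),\qquad \lambda,a>0. \tag{3}$$
Its maximal concavity is $\lambda/a^2$, and it tends to the $L_0$ penalty $\lambda I(t\ne0)$ as $a\to0$.

### 2.2 The sandwich formula

Let $\hat A$ consist of the unpenalized variables and those with $\hat\beta_j\neq0$, and put $\hat p_0=|\hat A|$. For $j\in\hat A$ let $\Delta_j=p_\lambda'(|\hat\beta_j|)/|\hat\beta_j|$, with $\Delta_j=0$ if $j$ is unpenalized. Write $\Delta=\operatorname{diag}(\Delta_j)$ and $G=\mathbf X_{\hat A}^{\mathrm T}\mathbf X_{\hat A}+n\Delta$. The sandwich formula is
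$$\widehat{\operatorname{cov}}(\hat\beta_{\hat A})=\sigma^2G^{-1}\mathbf X_{\hat A}^{\mathrm T}\mathbf X_{\hat A}G^{-1}, \tag{4}$$
extended by zeros outside $\hat A$. This is Eq. (14) of Wang et al. (2018), with the inverse on the last factor restored. We use the true $\sigma^2$ to separate the behaviour of the formula from that of $\hat\sigma^2$.

Define
$$H=\mathbf X_{\hat A}G^{-1}\mathbf X_{\hat A}^{\mathrm T}, \tag{5}$$
using the Moore–Penrose inverse if $G$ is singular. Then $0\preceq H\preceq I$, and the first-order conditions give $\mathbf X\hat\beta=H\mathbf y$. The formula assigns the covariance $\sigma^2H^2$ to the fitted values. For the $L_0$ penalty, $H$ is the projection onto the selected columns and (4) is the usual least squares covariance in the selected model.

## 3 Theoretical properties of the sandwich formula

For $b\in R^p$, write
$$\hat v(b)=b^{\mathrm T}\widehat{\operatorname{cov}}(\hat\beta)\,b,\qquad v_{\rm OLS}(b)=\sigma^2b^{\mathrm T}(\mathbf X^{\mathrm T}\mathbf X)^{-1}b.$$
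Let $\hat v_j$ be the $j$th diagonal entry of $\widehat{\operatorname{cov}}(\hat\beta)$. The variance inflation factor of variable $j$ is $V_j=n\{(\mathbf X^{\mathrm T}\mathbf X)^{-1}\}_{jj}$.

### 3.1 Regularity conditions

The following conditions are used.

(A) The errors are independent $N(0,\sigma^2)$.

(B) The penalty is nonrandom, concave and nondecreasing on $[0,\infty)$, differentiable on $(0,\infty)$, and $p_\lambda(0)=0$.

(C) The estimator is a measurable global minimizer.

(D) $\mathbf X$ has rank $p$, and $\|\mathbf x_j\|^2=n$ for all $j$.

Condition (B) covers EXP, $L_0$, LASSO, SCAD and MCP. Under (D), $V_j\ge1$, with equality exactly when $\mathbf x_j$ is orthogonal to the other columns. Condition (D) is dropped in Sects. 4 and 5.

### 3.2 Upper bounds

**Theorem 1** *Suppose that* (A)–(D) *hold.*

(i) (*Contrasts*) *For every* $b\in R^p$,
$$\{E\hat v(b)\}^2\le E\{\hat v(b)^2\}\le v_{\rm OLS}(b)\operatorname{Var}(b^{\mathrm T}\hat\beta). \tag{6}$$

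(ii) (*Coefficients*) *For every* $j$,
$$E\hat v_j\le V_j\operatorname{Var}(\hat\beta_j). \tag{7}$$

(iii) (*Unpenalized coefficients*) *If variable* $j$ *is unpenalized, then*
$$E\hat v_j\le\frac{1+\sqrt{V_j}}2\operatorname{Var}(\hat\beta_j). \tag{8}$$

By (6), the mean of the formula is at most the geometric mean of the true variance and the full-model least squares variance. By (7), the formula cannot overstate on average for a variable that is orthogonal to the others. For EXP, the order $\sqrt{V_j}$ also holds for penalized coefficients.

**Theorem 2** *Suppose that* (A)–(D) *hold with the EXP penalty. There is a universal constant* $C$ *such that, for every* $j$,
$$E\hat v_j\le C\max(1,a^2/\lambda)\sqrt{V_j}\,\operatorname{Var}(\hat\beta_j). \tag{9}$$

The proof gives $C=7800$, which we have not tried to optimize.

**Remark 1** There is no bound in the other direction. With one variable, $\beta^*=0$ and the $L_0$ penalty, a nonzero estimate satisfies $\hat\beta_1^2\ge2\lambda$. Hence $E\hat v_1/\operatorname{Var}(\hat\beta_1)\le\sigma^2/(2n\lambda)$.

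### 3.3 Sharpness

**Theorem 3** *Fix any* $\lambda,a,\sigma>0$ *and use the EXP penalty.*

(i) *For every* $V>1$ *there is a sequence of problems* $(n,p,\mathbf X,\beta^*)$ *satisfying* (A)–(D)*, with* $V_1=V$*, along which*
$$\frac{E\hat v_1}{\operatorname{Var}(\hat\beta_1)}\to\frac{1+\sqrt V}2 .$$
*This holds whether or not variable 1 is penalized.*

(ii) *For every* $\theta\in(0,1)$ *there is a sequence of such problems and of contrasts* $b$ *along which*
$$\frac{E\hat v(b)}{v_{\rm OLS}(b)}\to\theta,\qquad \frac{\operatorname{Var}(b^{\mathrm T}\hat\beta)}{v_{\rm OLS}(b)}\to\theta^2 .$$

Thus (6) and (8) cannot be improved, and (9) has the right order in $V_j$. Overstatement is possible at every level of collinearity $V>1$.

In these problems a confounder has many equally good proxies, and EXP selects one of them. The formula charges for the noise in the direction of that proxy as if the direction were fixed. The noise that actually enters the estimate is a maximum of many normal variables, and its variance is small. This is the superconcentration of Gaussian maxima (Chatterjee 2014). Berk et al. (2013) used a related design, in which the size of the maximum forces wide post-selection intervals.

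**Remark 2** The overstatement persists if $\sigma^2$ is replaced by $\hat\sigma^2=\|\mathbf y-\mathbf X\hat\beta\|^2/(n-\hat p_0)$. Indeed, $n\hat\sigma^2$ is at least the full-model residual sum of squares, which is independent of $\hat\beta$, and the construction allows $p/n\to0$.

## 4 Total variance with several responses

The example above lowers the variance in one direction, while the random choice of proxy raises it in others. We now show that, with several responses, the increase always compensates.

Let $\mathbf Y=\mathbf XB^*+\mathcal E$ be an $n\times m$ matrix of responses. To select the same variables for all of them, let $\hat B$ minimize
$$Q(B)=\frac1{2n}\|\mathbf Y-\mathbf XB\|^2+\sum_jp_\lambda(\|B_j\|). \tag{10}$$
Here $B_j$ is the $j$th row of $B$, and matrix norms are Frobenius norms. Define $\hat A$, $\Delta$ and $H$ as before, with $\|\hat B_j\|$ in place of $|\hat\beta_j|$. Let $\hat\mu_1,\dots,\hat\mu_m$ be the columns of $\mathbf X\hat B$. The formula assigns the covariance $\sigma^2H^2$ to each of them.

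**Theorem 4** *Suppose that* (A)–(C) *hold and* $m\ge2$. *The design is arbitrary, and* $p$ *may exceed* $n$.

(i) (*Total variance*)
$$\sum_{l=1}^m\operatorname{tr}\operatorname{Cov}(\hat\mu_l)\ \ge\ m\sigma^2E\operatorname{tr}H^2. \tag{11}$$

(ii) (*Exponential bound*) *If* $m$ *is even, then for every fixed* $n\times m$ *matrix* $M$ *and every* $s>0$,
$$E\left[\det(I+sH^2)^{m/2}\exp\left\{-\frac{s\|\mathbf X\hat B-M\|^2}{2\sigma^2}\right\}\right]\le1. \tag{12}$$

Both statements are equalities for ordinary least squares, with $M=\mathbf XB^*$, so the constants are sharp.

**Remark 3** For the $L_0$ penalty on all variables, the right side of (11) is $m\sigma^2E\hat p_0$. Each selected parameter therefore costs at least $\sigma^2$ in variance, however the columns are correlated. For even $m$ and $0<\delta<1$, Markov's inequality in (12) with $1+s=1/\delta$ gives
$$P\left(\hat p_0\ge k,\ \|\mathbf X\hat B-\mathbf XB^*\|^2\le\delta m\sigma^2\hat p_0\right)\le(\delta e^{1-\delta})^{mk/2}.$$
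This is the Chernoff bound for a correct model of size $k$ fixed in advance.

The proof rests on the inequality
$$E\|J\nabla\Psi(Z)\|^2\ge E\operatorname{tr}\{\nabla^2\Psi(Z)\,J\,\nabla^2\Psi(Z)\,J^{\mathrm T}\},$$
where $\Psi$ is convex, $J$ is antisymmetric and $Z$ is standard normal. It runs in the opposite direction to the Poincaré inequality. For smooth $\Psi$ it follows by applying the second-order Stein identity (Stein 1981; Bellec and Zhang 2021) to $J\nabla\Psi$. That identity does not apply directly here, because the estimators can jump. Lemma 3 proves an exponential version by a change of variables.

## 5 Tuning parameter selection

Wang et al. (2018) choose $(\lambda,a)$ from a grid by a modified BIC. The exponential bound carries (11) over to any such rule, with the same leading constant.

**Theorem 5** *Let* $m$ *be even, and suppose that* (A)–(C) *hold at each of* $K$ *fixed values of the tuning parameters. Choose one of these values by any measurable rule. Let* $\hat\mu_l$ *and* $H$ *refer to the chosen value, and put* $D=mE\operatorname{tr}H^2$. *Then*
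$$\sum_{l=1}^m\operatorname{tr}\operatorname{Cov}(\hat\mu_l)\ge\sigma^2\left(D-2\sqrt{D\log K}\right). \tag{13}$$

## 6 Conclusion

The sandwich formula is not always optimistic for an individual coefficient. For EXP with fixed concavity, its worst overstatement grows as the square root of the variance inflation factor, and the exact factor is known for an unpenalized coefficient. Summed over the fitted values of two or more responses, the formula never overstates on average.

We have not decided whether (11) holds for one response and a general design. For orthogonal designs it follows from (7). The best constant in (9) is also undetermined. All results concern global minimizers, and we make no claim about other points at which coordinate descent may stop.

## Appendix

Replace $\mathbf y$, $\mathbf X$, $\beta$ and $p_\lambda(t)$ by $\mathbf y/\sigma$, $\mathbf X/\sqrt n$, $\sqrt n\beta/\sigma$ and $n\sigma^{-2}p_\lambda(\sigma t/\sqrt n)$. This leaves $\Delta$, $H$ and all variance ratios unchanged. We may therefore assume that
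$$\sigma=1,\qquad Q(B)=\tfrac12\|\mathbf Y-\mathbf XB\|^2+\sum_jp_\lambda(\|B_j\|),\qquad G=\mathbf X_{\hat A}^{\mathrm T}\mathbf X_{\hat A}+\Delta .$$
Under (D) the columns now have unit length. The EXP parameters become $n\lambda/\sigma^2$ and $\sqrt n a/\sigma$, so $\lambda/a^2$ is unchanged. For $m=1$ we write $\hat\mu=\mathbf X\hat\beta$.

The first lemma uses the fact that the local quadratic approximation majorizes the penalty (Hunter and Li 2005).

**Lemma 1** *Assume* (B) *and* (C)*, and let* $\Phi(\mathbf Y)=\frac12\|\mathbf Y\|^2-\min_BQ(B)$. *For all* $\mathbf Y$ *and* $Z$,
$$\Phi(\mathbf Y+Z)\ge\Phi(\mathbf Y)+\langle\mathbf X\hat B,Z\rangle+\tfrac12\langle Z,HZ\rangle, \tag{14}$$
*where* $\hat B$ *and* $H$ *are computed at* $\mathbf Y$.

*Proof* For $t_0>0$ and $t\ge0$, condition (B) gives
$$p_\lambda(t)\le p_\lambda(t_0)+p_\lambda'(t_0)(t-t_0)\le p_\lambda(t_0)+\frac{p_\lambda'(t_0)}{2t_0}(t^2-t_0^2). \tag{15}$$
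The first-order conditions are $\mathbf X_{\hat A}^{\mathrm T}(\mathbf Y-\mathbf X\hat B)=\Delta\hat B_{\hat A}$. Hence every perturbation $U$ of the rows in $\hat A$ satisfies
$$Q(\hat B+U)\le Q(\hat B)+\tfrac12\langle U,GU\rangle. \tag{16}$$
With $Q$ computed at $\mathbf Y$, we have
$$\Phi(\mathbf Y+Z)=\sup_B\{\tfrac12\|\mathbf Y\|^2-Q(B)+\langle\mathbf XB,Z\rangle\}.$$
Take $B=\hat B+U$ with $U=G^{-1}\mathbf X_{\hat A}^{\mathrm T}Z$ and apply (16). □

In particular, $\Phi$ is convex and $\mathbf X\hat B$ is a subgradient. Under (D) the minimizer is therefore unique for almost every $\mathbf Y$.

Now let $m=1$ and assume (D). For $b\in R^p$ put $w=\mathbf X(\mathbf X^{\mathrm T}\mathbf X)^{-1}b$. Then
$$b^{\mathrm T}\hat\beta=w^{\mathrm T}\hat\mu,\qquad v_{\rm OLS}(b)=\|w\|^2,\qquad \hat v(b)=\|Hw\|^2\le w^{\mathrm T}Hw. \tag{17}$$
Let $w_j$ correspond to the $j$th coefficient, so that $\|w_j\|^2=V_j$, and put $R_j=w_j^{\mathrm T}Hw_j$. If $j\notin\hat A$, then $R_j=\hat v_j=0$. If $j\in\hat A$, then $R_j=(G^{-1})_{jj}=1/(\Delta_j+\kappa_j)$, where
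$$\kappa_j=\min\Big\{\|\mathbf X_{\hat A}d\|^2+\sum_{k\ne j}\Delta_kd_k^2:\ d_j=1\Big\}\le1 .$$
Since $\hat v_j=(G^{-1}-G^{-1}\Delta G^{-1})_{jj}\le R_j-\Delta_jR_j^2=\kappa_jR_j^2$, we obtain
$$\hat v_j\le\min(R_j,R_j^2). \tag{18}$$

Suppose that $j\in\hat A$ is penalized, and let $t=|\hat\beta_j|$. In (16) take $U=-\hat\beta_jd$, where $d$ attains $\kappa_j$. The new $j$th coefficient is zero, so (15) has slack $p_\lambda(t)-\frac12\Delta_jt^2$ in that coordinate. Global optimality then gives
$$\kappa_jt^2\ge2\{p_\lambda(t)-tp_\lambda'(t)\},\qquad\text{and hence}\qquad R_j\,p_\lambda(t)\le t^2. \tag{19}$$
The second inequality uses $tp_\lambda'(t)\le p_\lambda(t)$.

The bound of Cacoullos (1982) would give $(Eh)^2$ in the next lemma. The global minorization improves this to $Eh^2$.

**Lemma 2** *Let* $\varphi,T,h$ *be measurable functions on* $R$ *with* $0\le h\le1$ *and*
$$\varphi(x)\ge\varphi(t)+T(t)(x-t)+\tfrac12h(t)(x-t)^2\quad\text{for all }x,t.$$
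*If* $\xi\sim N(0,1)$ *and* $ET(\xi)^2<\infty$*, then* $\operatorname{Var}T(\xi)\ge Eh(\xi)^2$ *and* $E\{\xi T(\xi)\}\ge Eh(\xi)$.

*Proof* The function $\varphi$ is convex with subgradient $T$. Fix $x<t<z$. For $u>x$ the slope $L(u)=\{\varphi(u)-\varphi(x)\}/(u-x)$ is nondecreasing and at least $T(x)$. Almost everywhere,
$$L'(u)=\frac{\varphi(x)-\varphi(u)-T(u)(x-u)}{(u-x)^2}\ge\frac{h(u)}2 .$$
The hypothesis also gives $T(t)\ge L(t)+\frac12h(t)(t-x)$. Therefore
$$T(t)-T(x)\ge\tfrac12\int_x^th+\tfrac12h(t)(t-x).$$
By reflection, $T(z)-T(t)\ge\frac12\int_t^zh+\frac12h(t)(z-t)$. Adding and taking the supremum over $t$ yields
$$T(z)-T(x)\ge\tfrac12\int_x^zh+\tfrac12(z-x)\sup_{(x,z)}h .$$
Thus $T(z)-T(x)\ge\int_x^zh$. By the arithmetic–geometric mean inequality, also
$$\{T(z)-T(x)\}^2\ge(z-x)\int_x^zh^2 .$$
Let $\xi'$ be an independent copy of $\xi$. For bounded $f$, integration by parts gives $E\{(\xi-\xi')\int_{\xi'}^{\xi}f\}=2Ef(\xi)$. Taking $f=h^2$ and $f=h$ proves the two claims. □

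*Proof of Theorem 1* Fix $w\neq0$ and condition on the component of $\varepsilon$ orthogonal to $w$. By (14), Lemma 2 applies to $\Phi$ along the direction $w/\|w\|$. Integrability holds because $\|\hat\mu\|\le\|\mathbf y\|$. Averaging over the conditioning gives
$$\|w\|^2\operatorname{Var}(w^{\mathrm T}\hat\mu)\ge E(w^{\mathrm T}Hw)^2,\qquad \operatorname{Cov}(w^{\mathrm T}\hat\mu,w^{\mathrm T}\mathbf y)\ge E\,w^{\mathrm T}Hw. \tag{20}$$
Part (i) follows from (17) and (20). Part (ii) follows from (18) and (20), since $E\hat v_j\le ER_j^2\le V_j\operatorname{Var}(\hat\beta_j)$.

For (iii), adding $s\mathbf x_j$ to $\mathbf y$ adds $s$ to $\hat\beta_j$. Hence $\hat\beta_j=\mathbf x_j^{\mathrm T}\mathbf y+W$ almost surely, where $W$ is independent of $\mathbf x_j^{\mathrm T}\mathbf y$. Put $r^2=\operatorname{Var}W$, so that $\operatorname{Var}(\hat\beta_j)=1+r^2$. The vector $w_j-\mathbf x_j$ is orthogonal to $\mathbf x_j$ and has squared length $V_j-1$. By (17) and (20),
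$$E\hat v_j\le\operatorname{Cov}(\hat\beta_j,w_j^{\mathrm T}\mathbf y)\le1+r\sqrt{V_j-1}\le1+\frac{\sqrt{V_j}-1}2+\frac{\sqrt{V_j}+1}2\,r^2 .$$
This is (8). □

*Proof of Theorem 2* By (8), we may assume that $j$ is penalized. Write $V=V_j$, $S^2=\operatorname{Var}(\hat\beta_j)$ and $\nu=E\hat\beta_j$. By (6), $E\hat v_j\le\sqrt VS$. This proves (9) if $S=0$ or $S\ge1/4$, so assume $0<S<1/4$.

Let $t=|\hat\beta_j|>0$. If $t\ge a/2$, then (18) and (19) give $\hat v_j\le t^2/p_{\lambda,a}(t)\le3t^2/\lambda$. If $t<a/2$, then $\hat v_j\le\Delta_j^{-2}\le ea^2t^2/\lambda^2$. In all cases,
$$\hat v_j\le3\max(1,a^2/\lambda)\,\hat\beta_j^2/\lambda. \tag{21}$$
It remains to bound $1/\lambda$ and $|\nu|$.

Let $\mathbf y'=\mathbf y+s\mathbf x_j+\tau w_j$, and let $g$ and $g'$ be the estimates of $\beta_j$ at $\mathbf y$ and $\mathbf y'$. At $\mathbf y'$, compare the minimizer with $\hat\beta(\mathbf y)$ shifted by $s$ in coordinate $j$. At $\mathbf y$, compare the minimizer with $\hat\beta(\mathbf y')$ shifted by $-s$ in that coordinate. Adding the two inequalities and using $w_j^{\mathrm T}\mathbf X\beta=\beta_j$, we find
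$$\tau(g'-g-s)\ge p_{\lambda,a}(|g|)+p_{\lambda,a}(|g'|)-p_{\lambda,a}(|g+s|)-p_{\lambda,a}(|g'-s|)\ge-2\lambda. \tag{22}$$

To bound $1/\lambda$, let $L=\|\mathbf x_j+w_j/\sqrt V\|\le2$ and $u=(\mathbf x_j+w_j/\sqrt V)/L$. Form $\mathbf y'$ by replacing $\xi=u^{\mathrm T}\varepsilon$ with an independent copy $\xi'$, and put $\zeta=\xi'-\xi$. Then $s=\zeta/L$ and $\tau=\zeta/(L\sqrt V)$, so (22) reads
$$\zeta(g'-g)\ge\zeta^2/L-2\lambda L\sqrt V .$$
The left side has mean $2E(\xi g)\le2S$. Hence $S\ge\frac12-2\lambda\sqrt V$, and so $1/\lambda\le8\sqrt V$.

To bound $|\nu|$, suppose that $\nu>18S$. The case $\nu<-18S$ is symmetric. Form $\mathbf y'$ by replacing $\mathbf x_j^{\mathrm T}\varepsilon$ with a jointly normal copy that has correlation $1-32S^2$ with it and is independent of the remaining noise. Then $\mathbf y'$ has the law of $\mathbf y$, $\tau=0$ and $s\sim N(0,64S^2)$.

By Chebyshev's inequality, $g$ and $g'$ both lie within $2S$ of $\nu$ with probability at least $1/2$. Also $P(4S<|s|\le16S)>0.57$. On the intersection of these events, $g+s$ and $g'-s$ are positive, have sum $g+g'$, and have both $g$ and $g'$ strictly between them. Strict concavity of the penalty contradicts the first inequality in (22).

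Thus $|\nu|\le18S$ and $E\hat\beta_j^2\le325S^2$. Taking expectations in (21) gives (9) with $C=3\cdot325\cdot8$. □

*Proof of Theorem 3* Fix $\theta\in(0,1)$, $V>1$ and an integer $N>1/\theta$. Put $\omega=\sqrt{V-1}$ and $p=N+2$, and let $n\ge p$. Take orthonormal vectors $e_0,e_1,e_2$. In their orthogonal complement take unit vectors $f_1,\dots,f_N$ forming a regular simplex with sum zero. Set
$$z_i=\sqrt\theta\,e_0+\sqrt{1-\theta}\,f_i .$$
These unit vectors have common inner product $r=\theta-(1-\theta)/(N-1)\in(0,1)$. They are linearly independent, and their span contains $e_0$. For small $\eta>0$ define
$$\mathbf x_1=e_1,\qquad \mathbf x_2=e_2,\qquad \mathbf x_{2+i}=\rho e_2+\eta(z_i+\omega\sqrt\theta\,e_1),$$
where $\rho>0$ makes the columns unit vectors.

The column space does not depend on $\eta$. Let $P$ be the projection onto it. The smallest eigenvalue of $\mathbf X^{\mathrm T}\mathbf X$ is at least $c\eta^2$, where $c$ denotes positive constants that do not depend on $\eta$. One checks that $w_1=e_1-\omega e_0$, so $V_1=V$. Choose $\beta^*$ such that
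$$\mathbf X\beta^*=\eta^{-2}(e_1+e_2)+\gamma\sqrt\lambda\,e_0,$$
with $\gamma>0$ specified below. We take three limits in turn.

*Step 1: $\eta\to0$.* Comparison with the full least squares fit gives
$$\|\hat\mu-P\mathbf y\|^2\le2p\lambda. \tag{23}$$
Fix $\varepsilon$. By (23), $\hat\beta_1$ and $\hat\beta_2$ are both $\eta^{-2}+O(\eta^{-1})$. They are therefore selected, and $\Delta_1,\Delta_2=O(e^{-c/\eta})$.

Let $j>2$ be selected. Taking $d_j=1$, $d_2=-\rho$ and all other entries zero shows that $\kappa_j=O(\eta^2)$. With $u=|\hat\beta_j|/a$, inequality (19) and $e^u\ge1+u+u^2/2$ give
$$\kappa_ja^2u^2\ge2\lambda\{1-(1+u)e^{-u}\}\ge\frac{2\lambda u^2}{2+2u+u^2}.$$
Hence $u\ge c/\eta$. Every selected penalized variable thus pays $\lambda-o(1)$, and $\Delta=O(e^{-c/\eta})$. If $P_{\hat A}$ is the projection onto the selected columns, it follows that $H-P_{\hat A}\to0$ and $\hat\mu-P_{\hat A}\mathbf y\to0$.

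For $S\subseteq\{1,\dots,N\}$ let $\Pi_S$ be the projection onto the span of $\{z_i:i\in S\}$. Compare $\hat\beta$ with the least squares fits of the models containing variables 1 and 2. This shows that the selected set of proxies minimizes, up to $o(1)$,
$$\lambda|S|-\tfrac12\|\Pi_S(\gamma\sqrt\lambda\,e_0+\varepsilon)\|^2. \tag{24}$$
For distinct sets these criteria differ by a nonconstant polynomial in $\varepsilon$. So (24) almost surely has a unique minimizer $S_0$, which is selected for all small $\eta$.

Put $W=e_0^{\mathrm T}\Pi_{S_0}(\gamma\sqrt\lambda e_0+\varepsilon)$ and $\Theta=\|\Pi_{S_0}e_0\|^2$. Almost surely,
$$e_0^{\mathrm T}\hat\mu\to W,\quad \|He_0\|^2\to\Theta,\quad \hat\beta_1-\eta^{-2}\to e_1^{\mathrm T}\varepsilon-\omega W,\quad \hat v_1\to1+\omega^2\Theta .$$
By (23) and $H\preceq I$, these limits also hold in mean square. Note that $W$ is independent of $e_1^{\mathrm T}\varepsilon$.

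*Step 2: $n\to\infty$.* In the normalized problem this means $\lambda\to\infty$, with $p$ fixed. For $|S|=k$,
$$\|\Pi_Se_0\|^2=\psi(k):=\frac{\theta k}{1+(k-1)r},$$
and $\psi$ is strictly concave on $[0,\infty)$. Choose $\gamma$ with $\gamma^2\{\psi(2)-\psi(1)\}<2<\gamma^2\psi(1)$. Then $k-\gamma^2\psi(k)/2$ has its unique minimum over $\{0,\dots,N\}$ at $k=1$.

Consequently there is $c_0>0$ such that $S_0$ is a singleton whenever $\|P\varepsilon\|\le c_0\sqrt\lambda$, and its element maximizes $f_i^{\mathrm T}\varepsilon$. On this event, with $Z_N=\max_if_i^{\mathrm T}\varepsilon$,
$$\Theta=\theta,\qquad W=\theta\gamma\sqrt\lambda+\theta e_0^{\mathrm T}\varepsilon+\sqrt{\theta(1-\theta)}\,Z_N .$$
The complementary event has probability exponentially small in $\lambda$, and always $|W|\le\gamma\sqrt\lambda+\|P\varepsilon\|$. Hence
$$E\Theta\to\theta,\qquad \operatorname{Var}W\to\theta^2+\theta(1-\theta)\operatorname{Var}Z_N .$$

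*Step 3: $N\to\infty$.* The variable $Z_N$ has the law of $\sqrt{N/(N-1)}\,(\max_i\xi_i-\bar\xi)$, where the $\xi_i$ are independent standard normal. Since $\operatorname{Var}(\max_i\xi_i)=O(1/\log N)$ (Chatterjee 2014), we have $\operatorname{Var}Z_N\to0$.

A diagonal sequence now proves (ii), with $b=\mathbf X^{\mathrm T}e_0$. Along the same sequence,
$$\frac{E\hat v_1}{\operatorname{Var}(\hat\beta_1)}\to\frac{1+(V-1)\theta}{1+(V-1)\theta^2}.$$
For $\theta=1/(1+\sqrt V)$ the limit equals $(1+\sqrt V)/2$, which proves (i). □

For Theorem 4 we need two standard facts.

- *Alexandrov's theorem* (Villani 2009, Theorem 14.25). At almost every $z$, a finite convex function on $R^d$ has a second-order Taylor expansion with a symmetric Hessian $S(z)$. At such points every selection of its subdifferential is differentiable, with derivative $S(z)$.
- *The area formula* (Ambrosio et al. 2008, Sect. 5.5). If $F:R^d\to R^d$ is injective on a Borel set $\Omega$ and differentiable at each point of $\Omega$, then $\int_\Omega f(F)|\det\nabla F|=\int_{F(\Omega)}f$ for Borel $f\ge0$.

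Their combined use is familiar from optimal transport (McCann 1997).

**Lemma 3** *Let* $\Psi:R^d\to R$. *Suppose that measurable vectors* $T(z)$ *and positive semidefinite matrices* $\Lambda(z)$ *satisfy*
$$\Psi(z+h)\ge\Psi(z)+\langle T(z),h\rangle+\tfrac12\langle h,\Lambda(z)h\rangle\quad\text{for all }z,h.$$
*Let* $J$ *be antisymmetric and* $Z\sim N(0,I_d)$. *Then, with* $T$ *and* $\Lambda$ *evaluated at* $Z$,
$$E\left[\det(I+\Lambda J\Lambda J^{\mathrm T})^{1/2}\exp\{-\tfrac12\|JT\|^2\}\right]\le1. \tag{25}$$

*Proof* The function $\Psi$ is convex with subgradient $T$. Let $\Omega$ be a Borel set of full measure on which Alexandrov's theorem applies. There $S\succeq\Lambda$. Define $F(z)=z+JT(z)$.

We first show that $F$ is injective on $\Omega$. If $F(z)=F(z')$, then $z-z'=-J\{T(z)-T(z')\}$. Antisymmetry gives $\langle z-z',T(z)-T(z')\rangle=0$. This inner product is the sum of the two nonnegative numbers
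$$\Psi(z)-\Psi(z')-\langle T(z'),z-z'\rangle,\qquad \Psi(z')-\Psi(z)-\langle T(z),z'-z\rangle .$$
Both therefore vanish, so $T(z')$ is also a subgradient at $z$. Since $\Psi$ is differentiable at $z$, we get $T(z')=T(z)$ and then $z'=z$.

Next we bound the Jacobian. The matrix $\Gamma=S^{1/2}JS^{1/2}$ is antisymmetric, so
$$\det(I+JS)^2=\det(I+\Gamma)\det(I+\Gamma^{\mathrm T})=\det(I+\Gamma\Gamma^{\mathrm T})=\det(I+SJSJ^{\mathrm T}).$$
For positive semidefinite $C_1,C_2$, the quantity $\det(I+C_1C_2)=\det(I+C_1^{1/2}C_2C_1^{1/2})$ is nondecreasing in $C_2$, and by symmetry in $C_1$. Hence
$$|\det(I+JS)|\ge\det(I+\Lambda J\Lambda J^{\mathrm T})^{1/2}.$$

Apply the area formula with $f$ the standard normal density. This gives
$$E\left[\det(I+\Lambda J\Lambda J^{\mathrm T})^{1/2}\exp\{-\langle Z,JT\rangle-\tfrac12\|JT\|^2\}\right]\le1 .$$
The same inequality holds for $-J$. Averaging the two and using $\cosh\ge1$ proves (25). □

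*Proof of Theorem 4* On the space of $n\times m$ matrices, take
$$\Psi(\mathcal E)=\Phi(\mathbf XB^*+\mathcal E)-\langle M,\mathcal E\rangle,\qquad T=\mathbf X\hat B-M,\qquad \Lambda:U\mapsto HU .$$
By Lemma 1 these satisfy the hypothesis of Lemma 3. For an antisymmetric $m\times m$ matrix $J_0$, let $J$ be the antisymmetric operator $U\mapsto\sqrt s\,UJ_0$. It commutes with $\Lambda$, and $\Lambda J\Lambda J^{\mathrm T}$ is the operator $U\mapsto sH^2UJ_0^{\mathrm T}J_0$.

If $m$ is even, we can choose $J_0$ orthogonal. Then (25) is exactly (12).

For any $m\ge2$, fix $k\ne l$. Let $J_0$ have entries $1$ and $-1$ in positions $(k,l)$ and $(l,k)$, and zeros elsewhere. Take $M=E\mathbf X\hat B$. By (25) and Jensen's inequality,
$$E\log\det(I+sH^2)\le\frac s2\{\operatorname{tr}\operatorname{Cov}(\hat\mu_k)+\operatorname{tr}\operatorname{Cov}(\hat\mu_l)\}.$$
Divide by $s$ and let $s\to0$. Since $0\preceq H\preceq I$, the left side tends to $E\operatorname{tr}H^2$. Averaging over the pairs $(k,l)$ gives (11). □

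*Proof of Theorem 5* Let $M$ be the mean of the tuned fit, and let $\mathcal V$ be the left side of (13). The random variable in (12) at the chosen tuning value is at most its sum over all $K$ values, so its mean is at most $K$. By Jensen's inequality,
$$\frac m2E\log\det(I+sH^2)-\frac s2\mathcal V\le\log K .$$
For $0\le x\le1$ we have $\log(1+sx)\ge sx(1-s/2)$. Therefore
$$\mathcal V\ge D-\frac{sD}2-\frac{2\log K}s .$$
Taking the supremum over $s>0$ gives (13). □

## References

Ambrosio, L., Gigli, N., Savaré, G. (2008). *Gradient flows in metric spaces and in the space of probability measures* (2nd ed.). Basel: Birkhäuser.

Bellec, P. C., Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics*, *49*, 1864–1903.

Berk, R., Brown, L., Buja, A., Zhang, K., Zhao, L. (2013). Valid post-selection inference. *Annals of Statistics*, *41*, 802–837.

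Cacoullos, T. (1982). On upper and lower bounds for the variance of a function of a random variable. *Annals of Probability*, *10*, 799–809.

Chatterjee, S. (2014). *Superconcentration and related topics*. Cham: Springer.

Fan, J., Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, *96*, 1348–1360.

Fan, J., Peng, H. (2004). Nonconcave penalized likelihood with a diverging number of parameters. *Annals of Statistics*, *32*, 928–961.

Hong, L., Kuffner, T. A., Martin, R. (2018). On overfitting and post-selection uncertainty assessments. *Biometrika*, *105*, 221–224.

Hunter, D. R., Li, R. (2005). Variable selection using MM algorithms. *Annals of Statistics*, *33*, 1617–1642.

McCann, R. J. (1997). A convexity principle for interacting gases. *Advances in Mathematics*, *128*, 153–179.

Mikkelsen, F. R., Hansen, N. R. (2018). Degrees of freedom for piecewise Lipschitz estimators. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, *54*, 819–841.

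Pötscher, B. M., Leeb, H. (2009). On the distribution of penalized maximum likelihood estimators: The LASSO, SCAD, and thresholding. *Journal of Multivariate Analysis*, *100*, 2065–2082.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, *9*, 1135–1151.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *Journal of the Royal Statistical Society Series B*, *58*, 267–288.

Tibshirani, R. J. (2015). Degrees of freedom and model search. *Statistica Sinica*, *25*, 1265–1296.

Tibshirani, R. J., Rosset, S. (2019). Excess optimism: How biased is the apparent error of an estimator tuned by SURE? *Journal of the American Statistical Association*, *114*, 697–712.

Villani, C. (2009). *Optimal transport: Old and new*. Berlin: Springer.

Wang, Y., Fan, Q., Zhu, L. (2018). Variable selection and estimation using a continuous approximation to the $L_0$ penalty. *Annals of the Institute of Statistical Mathematics*, *70*, 191–214.
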